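# Stochastic Approximation for Stochastic Composite Optimization in Finite Dimension: a Faster Rate for the Nonsmooth Term

Claude

*Autonomous unpublished manuscript*

**Abstract**

The accelerated stochastic approximation (AC-SA) method of Ghadimi and Lan pays as much for the nonsmoothness $M$ of the objective as for the gradient noise $\sigma$. For $\mu$-strongly convex problems the two cost $(M^2+\sigma^2)/(\mu\epsilon)$ oracle calls. We show that in $\mathbb R^n$ the nonsmooth part can be reduced to a leading term $\tilde{\mathcal O}\big(n^{1/4}(M^2/(\mu\epsilon))^{3/4}\big)$, while the noise term remains $\mathcal O(\sigma^2/(\mu\epsilon))$, free of dimension and logarithms. Without strong convexity, the nonsmooth term improves from order $\epsilon^{-2}$ to order $\epsilon^{-3/2}$. Only a variance bound is imposed on the noise. The algorithm is a randomized momentum method, and its analysis tracks the entropy of the iterates together with their energy.

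**Keywords:** stochastic approximation, convex optimization, nonsmooth optimization, complexity, entropy

## 1 Introduction

Stochastic approximation (SA), introduced by Robbins and Monro [17], minimizes a convex function from noisy subgradients. Its finite-time theory grew out of the complexity theory of Nemirovski and Yudin [16]. Ghadimi and Lan [10] gave a single accelerated method, AC-SA, for the stochastic composite optimization (SCO) problem

$$\Psi^*:=\min_{x\in X}\{\Psi(x):=f(x)+\mathcal X(x)\}.\tag{1.1}$$

Here $X\subseteq\mathbb R^n$ is closed and convex, $\mathcal X$ is a known lower semicontinuous convex function on $X$, and a minimizer $x^*$ exists. We use the Euclidean norm and assume that the convex function $f$ satisfies

$$\frac\mu2\|y-x\|^2\le f(y)-f(x)-\langle f'(x),y-x\rangle\le\frac L2\|y-x\|^2+M\|y-x\|\tag{1.2}$$

for all $x,y\in\mathbb R^n$ and $f'(x)\in\partial f(x)$. A call to the stochastic oracle ($\mathcal{SO}$) at $x$ returns $G(x,\xi)$, where $G$ is Borel and $\xi$ is a fresh independent sample. We use no function values, and no sample is evaluated twice.

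**A1:** For all $x\in\mathbb R^n$, $g(x):=\mathbb E[G(x,\xi)]\in\partial f(x)$ and $\mathbb E\|G(x,\xi)-g(x)\|^2\le\sigma^2$.

An *$\epsilon$-solution* is a random point $u\in X$ with $\mathbb E[\Psi(u)-\Psi^*]\le\epsilon$. We are given $\hat x\in X$, together with a bound $\Delta_0\ge\max\{\epsilon,\Psi(\hat x)-\Psi^*\}$ if $\mu>0$, or a positive bound $R\ge\|\hat x-x^*\|$ if $\mu=0$. Put

$$\begin{aligned}
\mu>0:&\quad \kappa=\frac L\mu,&&\mathcal L=\sqrt\kappa\,\ln\frac{2\Delta_0}\epsilon,&&\mathcal M=\frac{M^2}{\mu\epsilon},&&\mathcal S=\frac{\sigma^2}{\mu\epsilon};\\
\mu=0:&\quad \kappa=1+\frac{LR^2}\epsilon,&&\mathcal L=\sqrt\kappa,&&\mathcal M=\frac{M^2R^2}{\epsilon^2},&&\mathcal S=\frac{\sigma^2R^2}{\epsilon^2}.
\end{aligned}$$

Theorem 1.a) of [10], combined with the restarts of [11] when $\mu>0$, yields an $\epsilon$-solution in

$$\mathcal O(\mathcal L+\mathcal M+\mathcal S)\tag{1.3}$$

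calls. The term $\mathcal S$ is necessary even in dimension one. The lower bound matching $\mathcal M$, in contrast, needs a dimension of order $\mathcal M$ [16].

Later work on SA-type methods has sharpened the deviation bounds and weakened the tail assumptions (e.g., [7, 14]), but it retains the term $\mathcal M$. Randomized smoothing [8] reduces the number of iterations and leaves the number of calls unchanged. Cutting-plane methods with minibatches [12] avoid $\mathcal M$ at the expense of the noise term. For Lipschitz problems under A1, Marsden, O'Carroll, Sidford and Zhang [15, Corollary 4] obtain

$$\tilde{\mathcal O}(n+n\mathcal S).\tag{1.4}$$

The factor $n$ in front of $\mathcal S$ has been removed for noise that is spread evenly over all directions [15, 19]. The case of a plain variance bound is posed as an open problem in [15].

This paper makes two contributions. Firstly, we improve (1.3) to

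$$\mathcal O\big(\mathcal L+\min\{\mathcal M,\mathcal M_n\}+\mathcal S\big),\qquad \mathcal M_n:=(n\Lambda)^{1/4}\mathcal M^{3/4}+(n\kappa)^{1/5}\mathcal M^{3/5},\tag{1.5}$$

where $\Lambda:=\ln(2+n\mathcal M)$. For example, when $L=\mu=0$, the error after $N$ calls changes from order $(M+\sigma)R/\sqrt N$ to order

$$\frac{MR}{\sqrt N}\,\min\Big\{1,\Big(\frac{n\ln (2N)}{N}\Big)^{1/6}\Big\}+\frac{\sigma R}{\sqrt N}.$$

No term of (1.5) involves both $n$ and $\sigma$. We know of no published result that lowers the order of $\mathcal M$ under A1 and has this property.

As an illustration, take $L=\mu=0$, $\mathcal S=n^{5/4}$ and $\mathcal M=n^{4/3}$. Up to logarithms, (1.3) and (1.4) give $n^{4/3}$ and $n^{9/4}$. The bound (1.5) gives $n^{5/4}$, which is optimal.

Secondly, we introduce an entropy argument to prove (1.5). The analysis of AC-SA allows the subgradient to jump by $M$ at every iteration. We show that, for a suitably randomized method, the average jump is a small fraction of $M$ once the number of iterations is large compared with $n$.

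Our scope is narrower than that of [10] in three respects. The norm is Euclidean, the bounds hold in expectation, and for constrained problems the oracle may be called outside $X$. We do not claim that the exponents in $\mathcal M_n$ are optimal.

Section 2 recalls some facts about entropy. Section 3 presents and analyzes the basic algorithm, and Section 4 derives (1.5) from it. Section 5 contains concluding remarks.

### 1.1 Notation and terminology

- $C$ denotes an absolute constant whose value may change from line to line. The absolute constants $C_0,C_1,\dots$ keep their values. The notation $\mathcal O$ hides only absolute constants, and $\tilde{\mathcal O}$ also hides logarithms.
- $Z$, with or without indices, is a standard Gaussian vector in $\mathbb R^n$.
- $r_+:=\max\{r,0\}$.

## 2 Preliminary: differential entropy

Let $Y\in\mathbb R^k$ be square integrable. Its differential entropy is $h(Y)=-\int q\ln q$ if $Y$ has a density $q$, and $-\infty$ otherwise. We use the chain rule, subadditivity, and the fact that conditioning does not increase entropy [5]. For all $c\in\mathbb R^k$ and $r>0$,

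$$h(Y)\le\frac k2\ln(2\pi r)+\frac{\mathbb E\|Y-c\|^2}{2r},\tag{2.1}$$

with equality if $Y\sim N(c,rI)$.

A *shear* is a map $(x,p)\mapsto(x,p+\varphi(x))$ or $(x,p)\mapsto(x+\varphi(p),p)$ with $\varphi$ Borel. It is a bijection that preserves Lebesgue measure, so it preserves entropy. No continuity of $\varphi$ is needed.

## 3 A Hamiltonian stochastic approximation algorithm

In this section we minimize $f$ over $\mathbb R^n$ with $\mu>0$, and $x^*$ and $f^*$ denote its minimizer and minimum. Letting $\|y-x\|\to\infty$ in (1.2) shows that $L\ge\mu$. Subsection 3.1 states the algorithm and its guarantee, and Subsection 3.2 gives the proof.

### 3.1 The algorithm and its convergence properties

**The Hamiltonian SA (H-SA) algorithm**

Input: a point $u\in\mathbb R^n$, a number of iterations $N$, and a temperature $T>0$.

0) Set $a=100/(\mu N^2)$ and $\delta=\sqrt{2aT}$. Set $x_0=u+\delta Z'$ and $p_0=\delta Z''$, with $Z',Z''$ independent.

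1) For $t=0,\dots,N-1$, draw $Z_t$, $\xi_t$ and $U_t\sim\mathrm{Unif}[0,1]$ independently of each other and of the past. Set

$$y_t=x_t+U_tp_t,\qquad G_t=G(y_t,\xi_t),\tag{3.1}$$

$$p_{t+1}=p_t-aG_t,\qquad x_{t+1}=x_t+p_t-(2-U_t)aG_t+\delta Z_t.\tag{3.2}$$

Output: $\bar x=N^{-1}\sum_{t=0}^{N-1}x_t$.

An iteration takes one oracle call and $\mathcal O(n)$ operations. It combines a step of frictionless motion in the potential $f$ with a Langevin step in the position.

Several ingredients come from earlier work. Sampling the gradient at a random point of a step is used in nonsmooth nonconvex optimization [6] and in sampling [3, 18]. Restarted Hamiltonian dynamics has been applied to smooth optimization [9], and Langevin steps in the position have been added to momentum samplers [13]. Our treatment of the Langevin step adapts the interpolation of [20] and the idea, found in [4], of absorbing discretization errors into the entropy dissipation.

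**Theorem 1** *Assume (1.2) with $\mu>0$, and A1. There is an absolute constant $C_0$ such that, if*

$$N^2\ge\frac{C_0}\mu\max\Big\{L,\frac{M^2}T\Big\},\tag{3.3}$$

*then*

$$\mathbb E[f(\bar x)-f^*]\le\frac34\,[f(u)-f^*]+C\mathcal B,\tag{3.4}$$

*where*

$$\mathcal B:=nT\Big(\ln(2N)+\frac L{\mu N}\Big)+\frac{M^3}{\mu^{3/2}\,T^{1/2}N^2}+\frac{\sigma^2}{\mu N}.\tag{3.5}$$

The last term of $\mathcal B$ is the noise term of AC-SA. When $N\ge L/\mu$, balancing the other two in $T$ gives $\mathcal O\big(M^2(n\ln(2N))^{1/3}/(\mu N^{4/3})\big)$, where AC-SA has $M^2/(\mu N)$. The first term of (3.4) will be removed by restarting.

### 3.2 Convergence analysis

We start with two technical results. Lemma 2 concerns entropy and Lemma 3 concerns subgradients. Proposition 4 then bounds the change of a free energy in one iteration, and Proposition 5 bounds the accumulated jumps of the subgradient. Theorem 1 follows from these two propositions.

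**Lemma 2** *Let $Y,P,B\in\mathbb R^n$ be square integrable with $h(Y,P)>-\infty$, let $Z$ be independent of them, and put $Y_s=Y+sB+\delta\sqrt s\,Z$. Let $v:\mathbb R^n\to\mathbb R^n$ be Borel, almost everywhere continuous, and of at most linear growth. Then*

$$h(Y_1,P)-h(Y,P)\ge\int_0^1\chi(s)\,ds,\qquad\chi(s):=\frac{\mathbb E\langle Z,v(Y_s)\rangle}{\delta\sqrt s}-\frac{\mathbb E\|B-v(Y_s)\|^2}{2\delta^2}.$$

*Proof.* We may replace $\sqrt s\,Z$ by an independent Brownian motion $W_s$. Fix $\tau=1/K$ and $s\in\{\tau,2\tau,\dots,1\}$, and put $W'=W_s-W_{s-\tau}$. The chain rule and conditioning on $B$ give

$$h(Y_{s-\tau},Y_s,P)\ge h(Y_{s-\tau},P)+\frac n2\ln(2\pi e\delta^2\tau).$$

The left side does not change if $Y_{s-\tau}$ is replaced by $Y_s-Y_{s-\tau}-\tau v(Y_s)$. Subadditivity and (2.1) therefore give

$$h(Y_{s-\tau},Y_s,P)\le h(Y_s,P)+\frac n2\ln(2\pi\delta^2\tau)+\frac{\mathbb E\|\delta W'+\tau(B-v(Y_s))\|^2}{2\delta^2\tau}.$$

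Expand the square, using $\mathbb E\langle W',B\rangle=0$ and $\mathbb E[W'\mid Y,B,W_s]=\tau W_s/s$. The two displays then yield

$$h(Y_s,P)\ge h(Y_{s-\tau},P)+\tau\chi(s).$$

In particular all these entropies are finite, and we may sum over $s$. Since $Y_s$ has a density for $s>0$, dominated convergence shows that $\chi$ is continuous on $(0,1]$. Moreover $\sqrt s\,\chi(s)$ is bounded. The Riemann sums thus converge to the integral as $K\to\infty$. ■

From now on we write

$$d(x,y):=\|g(x)-g(y)\|,\qquad D(x,y):=f(y)-f(x)-\langle g(x),y-x\rangle,$$

$$\Gamma(y):=\mathbb E f(y+\delta Z)-f(y),\qquad\vartheta:=6M\sqrt{a/T}+2aL.$$

Condition (3.3) implies $\vartheta\le60/\sqrt{C_0}+200/C_0$. We can therefore make $\vartheta$ smaller than any given absolute constant. In particular we assume $\vartheta\le1$, so that $2aL\le1$ and $aM^2\le T$.

**Lemma 3** *The following hold for all $x,y\in\mathbb R^n$.*

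*a) For any choice of the subgradients $g(x)$ and $g(y)$,*

$$d(x,y)\le M+\sqrt{2LD(x,y)},\qquad d(x,y)\le2M+L\|x-y\|.$$

*b) The quantity $\rho(x,y):=a[Md(x,y)+d(x,y)^2]$ satisfies*

$$\rho(x,y)\le\vartheta\,[D(x,y)+\Gamma(y)].$$

*c) There is an $L$-Lipschitz map $\bar g$ with $\langle g(x),\bar g(x)\rangle\ge\|\bar g(x)\|^2$ and $\|g(x)\|\le2\|\bar g(x)\|+2M$.*

*Proof.* Write $d=d(x,y)$. For every $q\in\mathbb R^n$, (1.2) gives

$$0\le D(x,y+q)\le D(x,y)+\langle g(y)-g(x),q\rangle+\frac L2\|q\|^2+M\|q\|.$$

Minimizing over $q$ yields

$$d^2-2Md\le(d-M)_+^2\le2LD(x,y),\tag{3.6}$$

which proves the first bound in a). For the second, average (3.6) with the same inequality for $(y,x)$, and use $D(x,y)+D(y,x)\le d\|x-y\|$.

To prove b), bound $f(y+\delta Z)$ from below by the supporting planes at $y$ and at $x$:

$$f(y+\delta Z)-f(y)-\delta\langle g(y),Z\rangle\ge\delta\langle g(x)-g(y),Z\rangle_+-D(x,y).$$

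Taking expectations gives $\delta d\le\sqrt{2\pi}\,[D(x,y)+\Gamma(y)]$. By (3.6), $\rho(x,y)\le3aMd+2aLD(x,y)$. Part b) follows because $3\sqrt{2\pi}\,aM/\delta\le6M\sqrt{a/T}$.

For c), let $x'$ minimize $f(\cdot)+\frac L2\|\cdot-x\|^2$ and put $\bar g(x)=L(x-x')\in\partial f(x')$. This is the gradient of the Moreau envelope, so it is $L$-Lipschitz. Monotonicity gives $\langle g(x)-\bar g(x),\bar g(x)\rangle\ge0$, and a) gives $\|g(x)-\bar g(x)\|\le2M+\|\bar g(x)\|$. ■

By Lemma 3.a), $g$ has linear growth, so all iterates are square integrable. Also, $g$ is continuous wherever $f$ is differentiable, hence almost everywhere. Define the energy and the free energy by

$$\mathcal H_t:=\mathbb E\Big[f(x_t)-f^*+\frac{\|p_t\|^2}{2a}\Big],\qquad F_t:=\mathcal H_t-T\,h(x_t,p_t),$$

and let $\bar{\mathcal H}:=\max_{t\le N}\mathcal H_t$. We interpolate an iteration by

$$w_t:=x_t+p_t,\qquad z_t(s):=w_t-(1-U_t+s)aG_t+\delta\sqrt s\,Z_t,\qquad z_t:=z_t(0),$$

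so that $z_t(1)=x_{t+1}$. The analysis uses the quantities

$$\begin{aligned}
J_t&:=\int_0^1\frac\delta{\sqrt s}\,\mathbb E\langle Z_t,g(z_t(s))\rangle\,ds,\qquad b_t:=a\int_0^1\mathbb E\|\bar g(z_t(s))\|^2ds,\\
V_t&:=\mathbb E\Big[\rho(y_t,w_t)+\rho(z_t,w_t)+\int_0^1\rho(z_t(s),w_t)\,ds\Big],\\
\nu&:=a(\sigma^2+nLT),\qquad A_t:=b_t+V_t+aM^2+\nu.
\end{aligned}$$

The integrand of $J_t$ is nonnegative, because $g$ is monotone and $z_t(s)-\delta\sqrt sZ_t$ is independent of $Z_t$. The chain rule along the path $z_t(s)$ gives

$$\mathbb E[f(x_{t+1})-f(z_t)]=\frac{J_t}2-a\int_0^1\mathbb E\langle g(z_t(s)),G_t\rangle\,ds.\tag{3.7}$$

We need two estimates on the size of the subgradients. By Lemma 3.c), for every $s$,

$$\|g(w_t)\|\le2\|\bar g(z_t(s))\|+2M+d(z_t(s),w_t).\tag{3.8}$$

Squaring and integrating in $s$ shows that $a\mathbb E\|g(w_t)\|^2\le CA_t$. The triangle inequality and A1 then give

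$$a\,\mathbb E\Big[\|g(w_t)\|^2+\|G_t\|^2+\|g(z_t)\|^2+\int_0^1\|g(z_t(s))\|^2ds+\|g(w_t+\delta Z_t)\|^2\Big]\le CA_t.\tag{3.9}$$

For the last term we used Lemma 3.a) and $aL^2\delta^2n\le\nu$.

Next, apply Lemma 3.a) with the subgradient $0$ at $x^*$. On the segment $[x_t,w_t]$ it bounds $\|g\|$ by

$$\gamma_t:=3M+\sqrt{2L(f(x_t)-f^*)}+L\|p_t\|,\qquad\text{where}\quad a\,\mathbb E\gamma_t^2\le C(aM^2+aL\bar{\mathcal H}).\tag{3.10}$$

**Proposition 4** *For every $\theta\in[0,1]$ and $t<N$,*

$$F_{t+1}-F_t\le-\frac{b_t}4-\frac{\theta J_t}2+C(\theta A_t+V_t+\nu).$$

*Proof.* We split the iteration into two moves. The entropy $h(x_0,p_0)$ is finite, and the argument shows inductively that the later entropies are finite too.

*The move from $(x_t,p_t)$ to $(z_t,p_{t+1})$.* We have $z_t=y_t+(1-U_t)p_{t+1}$. For fixed $(U_t,\xi_t)$ the move is thus a composition of three shears,

$$(x_t,p_t)\mapsto(y_t,p_t)\mapsto(y_t,p_{t+1})\mapsto(z_t,p_{t+1}).$$

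Hence $h(z_t,p_{t+1})\ge h(z_t,p_{t+1}\mid U_t,\xi_t)=h(x_t,p_t)$.

Since $U_t$ is uniform, $\mathbb E\langle G_t,p_t\rangle=\mathbb E[f(w_t)-f(x_t)]$. Convexity gives

$$f(z_t)-f(w_t)\le-(1-U_t)a\langle g(z_t),G_t\rangle.\tag{3.11}$$

The energy therefore increases by at most $a\,\mathbb E\big[\frac12\|G_t\|^2-(1-U_t)\langle g(z_t),G_t\rangle\big]$. With $q=g(w_t)$, $e=G_t-q$ and $e'=g(z_t)-q$, the bracket equals

$$\Big(U_t-\frac12\Big)\|q\|^2+U_t\langle q,e\rangle-(1-U_t)\langle q,e'\rangle+\frac12\|e\|^2-(1-U_t)\langle e,e'\rangle.$$

The first term has mean zero, because $q$ is independent of $U_t$. In the second, $e$ may be replaced by $g(y_t)-q$ without changing the mean. The increase of the free energy is thus at most

$$a\,\mathbb E\big[\|q\|\,(d(y_t,w_t)+d(z_t,w_t))\big]+C(V_t+\nu)\le\frac{b_t}4+C(V_t+\nu).\tag{3.12}$$

The last step uses (3.8), integrated in $s$, and Young's inequality.

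*The move from $(z_t,p_{t+1})$ to $(x_{t+1},p_{t+1})$.* Put $r=\bar g-\theta g$. Apply Lemma 2 with $Y=z_t$, $P=p_{t+1}$, $B=-aG_t$ and $v=a(g-r)$. Multiply the result by $T=\delta^2/(2a)$ and subtract it from (3.7). The free energy increases by at most

$$\int_0^1\mathbb E\Big[\frac\delta{2\sqrt s}\langle Z_t,r\rangle+a\Big(\frac14\|G_t+g-r\|^2-\langle g,G_t\rangle\Big)\Big]ds,\tag{3.13}$$

where $g$, $\bar g$ and $r$ are evaluated at $z_t(s)$.

Lipschitz continuity gives $\mathbb E\langle Z_t,\bar g\rangle\le L\delta\sqrt s\,n$. So the first term contributes at most $anLT-\theta J_t/2$. The expression in parentheses equals

$$\frac14\|G_t-g-r\|^2-\langle g,r\rangle\le\frac12\|G_t-g\|^2+\frac12\|r\|^2-\langle g,r\rangle.$$

By Lemma 3.c),

$$\frac12\|r\|^2-\langle g,r\rangle\le-\frac12\|\bar g\|^2+\frac{3\theta}2\|g\|^2.$$

Comparing both $G_t$ and $g$ with $g(w_t)$ shows that $a\int_0^1\mathbb E\|G_t-g\|^2ds\le C(V_t+\nu)$. Together with (3.9), this bounds (3.13) by

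$$-\frac{b_t}2-\frac{\theta J_t}2+C(\theta A_t+V_t+\nu).$$

Adding (3.12) completes the proof. ■

The obvious bound on $V_t$ is of order $aM^2$, which would only reproduce the $M$-term of AC-SA. The next result gains a factor $\vartheta$. The cost is a term $J_t$, which Proposition 4 can absorb.

**Proposition 5** *For $1\le k\le N$,*

$$\sum_{t<k}V_t\le C\vartheta\Big[\sum_{t<k}(J_t+A_t)+\bar{\mathcal H}\Big].$$

*Proof.* By Lemma 3.b), it suffices to bound the means of $\Gamma(w_t)$, $D(z_t(s),w_t)$ and $D(y_t,w_t)$.

Relations (3.7), (3.9) and (3.11) give

$$\mathbb E[f(x_{t+1})-f(w_t)]\le J_t/2+CA_t.\tag{3.14}$$

By convexity, $f(w_t+\delta Z_t)\le f(x_{t+1})+2a\|G_t\|\,\|g(w_t+\delta Z_t)\|$. Hence

$$\mathbb E\,\Gamma(w_t)\le J_t/2+CA_t.\tag{3.15}$$

Next, $D(z_t(s),w_t)\le\langle g(z_t(s))-g(w_t),z_t(s)-w_t\rangle$ and $\mathbb E\langle g(w_t),Z_t\rangle=0$. Using (3.9) and the nonnegativity of the integrand of $J_t$, we obtain

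$$\mathbb ED(z_t,w_t)+\int_0^1\mathbb ED(z_t(s),w_t)\,ds\le J_t+CA_t.\tag{3.16}$$

For $D(y_t,w_t)$, put $\phi(s)=f(x_t+sp_t)$. Integration by parts shows that the average of $D(y_t,w_t)$ over $U_t$ equals $\phi(0)+\phi(1)-2\int_0^1\phi$. On $[0,1]$, convexity gives $\phi(s)\ge\phi(1)-(1-s)[\phi(2)-\phi(1)]$. The average is therefore at most $\phi(2)-2\phi(1)+\phi(0)$. With $\ell_t:=\mathbb E[f(w_t)-f(x_t)]$, this means

$$\mathbb ED(y_t,w_t)\le\mathbb E[f(w_t+p_t)-f(w_t)]-\ell_t.$$

Observe that $w_t+p_t+\delta Z_t=w_{t+1}+(3-U_t)aG_t$. By Jensen's inequality in $Z_t$, then (1.2) at $w_{t+1}$, and then (3.9),

$$\mathbb Ef(w_t+p_t)\le\mathbb Ef(w_{t+1})+CA_t+Ca\,\mathbb E\|g(w_{t+1})\|^2.$$

Combining the last two displays with (3.14) yields

$$\mathbb ED(y_t,w_t)\le\ell_{t+1}-\ell_t+J_t/2+CA_t+Ca\,\mathbb E\|g(w_{t+1})\|^2.\tag{3.17}$$

Sum (3.17) over $t<k$. The last term is bounded by (3.9) if $t+1<k$, and by (3.10) if $t+1=k$. The $\ell_t$ telescope, and (3.10) gives $|\ell_t|\le\mathbb E[\gamma_t\|p_t\|]\le C(aM^2+\bar{\mathcal H})$. Since $aM^2\le A_0$, the result follows together with (3.15) and (3.16). ■

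**Proof of Theorem 1:** We bound the free energy, then the energy, and finally the average objective value.

*Step 1.* Fix $1\le k\le N$, and let $J,b,V$ be the sums of $J_t,b_t,V_t$ over $t<k$. For small $\vartheta$, the occurrence of $V$ on the right side of Proposition 5 can be absorbed, which gives

$$V\le C\vartheta\,[J+b+k(aM^2+\nu)+\bar{\mathcal H}].$$

Summing Proposition 4, we find a constant $C_1$ such that, for all $\theta\in[0,1]$,

$$F_k-F_0\le-\frac b4-\frac{\theta J}2+C_1\big[(\theta+\vartheta)(b+kaM^2)+\vartheta(J+\bar{\mathcal H})+k\nu\big].$$

Choose $\theta=2C_1\vartheta$. The terms in $J$ cancel, and for small $\vartheta$ we have $\theta\le1$ and a negative coefficient of $b$. Also, $aM^2\le T$ implies $\vartheta aM^2\le6aM^3\sqrt{a/T}+2aLT$. Substituting $a=100/(\mu N^2)$ gives

$$F_k-F_0\le C(\mathcal B+\vartheta\bar{\mathcal H}).\tag{3.18}$$

*Step 2.* We have $h(x_0,p_0)=n\ln(4\pi e\,aT)$. Apply (2.1) to $x_k$ with $(c,r)=(x^*,100T/\mu)$, and to $p_k$ with $(c,r)=(0,100aT)$. By strong convexity and $\sqrt{a\mu}=10/N$,

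$$T[h(x_k,p_k)-h(x_0,p_0)]\le nT\ln(2N)+\mathcal H_k/100.$$

Moreover, (1.2) gives

$$\mathcal H_0\le f(u)-f^*+\frac{Ln\delta^2}2+M\delta\sqrt n+nT\le f(u)-f^*+4nT.$$

Insert both bounds in (3.18) and maximize over $k$. For small $\vartheta$ we get

$$\bar{\mathcal H}\le1.02\,[f(u)-f^*]+C\mathcal B.\tag{3.19}$$

*Step 3.* This step is a discrete form of the virial theorem of mechanics. Put $I_t=\langle p_t,x_t-x^*\rangle$ and $P_t=\mathbb E[f(x_t)-f^*]$. From (3.1) and (3.2),

$$I_{t+1}-I_t\le-a\langle G_t,y_t-x^*\rangle+\|p_t\|^2+3a\|G_t\|\,\|p_t\|+2a^2\|G_t\|^2+\delta\langle p_{t+1},Z_t\rangle.$$

The last term has mean zero, and $\mathbb E\|p_t\|^2=2a(\mathcal H_t-P_t)$. Convexity gives

$$\mathbb E\langle G_t,y_t-x^*\rangle\ge\mathbb E[f(y_t)-f^*]\ge P_t-\mathbb E[\gamma_t\|p_t\|].$$

To control the remaining terms, note that $aM^2\le\vartheta\mathcal B$, $aL\le\vartheta$, $a\sigma^2\le100\mathcal B/N$ and $10/N\le\sqrt{aL}\le\sqrt\vartheta$. Thus (3.10) implies

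$$a\,\mathbb E[\gamma_t^2+\|G_t\|^2]\le C\sqrt\vartheta\,(\bar{\mathcal H}+\mathcal B).$$

By the Cauchy–Schwarz inequality, it follows that

$$3P_t\le2\bar{\mathcal H}+C\vartheta^{1/4}(\bar{\mathcal H}+\mathcal B)+\mathbb E[I_t-I_{t+1}]/a.$$

Now average over $t<N$. We have $\mathbb EI_0=0$, and strong convexity gives $\mathbb E|I_N|\le\sqrt{a/\mu}\,\bar{\mathcal H}=aN\bar{\mathcal H}/10$. For small $\vartheta$, therefore,

$$\mathbb E[f(\bar x)-f^*]\le\frac1N\sum_{t<N}P_t\le\frac{2.2}3\,\bar{\mathcal H}+\mathcal B.$$

Since $1.02\cdot2.2/3<3/4$, relation (3.19) proves (3.4). ■

## 4 Multi-stage algorithms for SCO

We now return to problem (1.1), and $x^*$ again denotes its solution. Let $\psi$ equal $\mathcal X$ on $X$ and $+\infty$ elsewhere.

### 4.1 One stage for strongly convex problems

We handle $\psi$ by a penalty of augmented Lagrangian type. Suppose $\mu>0$. Given $u\in X$, $N$ and $T$, a *stage* makes $2N$ oracle calls, as follows.

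1) Let $v$ be the average of $N$ oracle answers at $u$, and define

$$\psi_v(x):=\min_y\big\{\psi(y)+\langle v,y-x\rangle+30L\|y-x\|^2+2M\|y-x\|\big\}.\tag{4.1}$$

2) Run H-SA on $\Phi:=f+\psi_v$ from $u$, adding the least-norm subgradient of $\psi_v$ to each oracle answer. Let $\bar x$ be the output.

3) Return the minimizer $u^+\in X$ of (4.1) at $x=\bar x$.

Subproblem (4.1) is of proximal type and requires no oracle calls. If $\psi\equiv0$, one can simply run H-SA on $f$.

**Proposition 6** *If (3.3) holds with $61C_0$ in place of $C_0$, then*

$$\mathbb E[\Psi(u^+)-\Psi^*]\le0.85\,[\Psi(u)-\Psi^*]+C\mathcal B.$$

*Proof.* The function $\psi_v$ is finite and convex, and $\psi_v\le\psi$. Fix $x$ and freeze $y$ at the corresponding minimizer in (4.1). The resulting function of $x$ majorizes $\psi_v$, touches it at the fixed point, and satisfies the upper bound in (1.2) with constants $(60L,4M)$. So $\psi_v$ satisfies that bound too, and $\Phi$ satisfies (1.2) with constants $(61L,5M,\mu)$. Apply Theorem 1 conditionally on $v$. Since $\Phi(u)\le\Psi(u)$ and $\min\Phi\le\Psi^*$,

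$$\mathbb E\,\Phi(\bar x)-\Psi^*\le\frac34[\Psi(u)-\Psi^*]+C\mathcal B.\tag{4.2}$$

Write $\Delta(y)=\Psi(y)-\Psi^*$, and choose $g^*\in\partial f(x^*)$ with $-g^*\in\partial\psi(x^*)$. For $y\in X$ we have $f(y)-f(x^*)-\langle g^*,y-x^*\rangle\le\Delta(y)$. Lemma 3.a) then gives $\|g(y)-g^*\|\le M+\sqrt{2L\Delta(y)}$. Hence

$$\|g(u^+)-v\|-2M\le\sqrt{2L\Delta(u^+)}+\sqrt{2L\Delta(u)}+\|v-g(u)\|.$$

With $r=\|u^+-\bar x\|$, convexity of $f$ now yields

$$\Psi(u^+)-\Phi(\bar x)\le(\|g(u^+)-v\|-2M)\,r-30Lr^2\le\frac{\Delta(u^+)+\Delta(u)}{20}+\frac{\|v-g(u)\|^2}{40L}.$$

The last term has mean at most $\sigma^2/(40LN)\le\mathcal B$. Adding (4.2) gives $\mathbb E\Delta(u^+)\le\frac{16}{19}\Delta(u)+C\mathcal B$. ■

We next choose $N$ and $T$ for a given error level $\Delta>0$. Put

$$m=\frac{M^2}{\mu\Delta},\qquad s=\frac{\sigma^2}{\mu\Delta},\qquad n_N=n\Big(\ln(2N)+\frac\kappa N\Big),\qquad\kappa=\frac L\mu.$$

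Let $N$ be the least integer with

$$N\ge C_3\max\big\{\sqrt\kappa,\ s,\ (n_Nm)^{1/2},\ (n_Nm^3)^{1/4}\big\},\qquad\text{and let}\quad T=\frac\Delta{C_2\,n_N}.\tag{4.3}$$

Then $M^2/(\mu T)=C_2n_Nm$ and

$$\frac{\mathcal B}\Delta=\frac1{C_2}+\frac{(C_2n_Nm^3)^{1/2}}{N^2}+\frac sN.$$

Take $C_2$ large and then $C_3$ large. Proposition 6 applies and gives

$$\mathbb E[\Psi(u^+)-\Psi^*]\le0.85\,[\Psi(u)-\Psi^*]+\Delta/40.\tag{4.4}$$

Solving (4.3) separately for the two summands of $n_N$, and writing $\lambda=\ln(2+nm)$, we find

$$N=\mathcal O\Big(\sqrt\kappa+s+(n\lambda m^3)^{1/4}+(n\kappa m^3)^{1/5}+(n\lambda m)^{1/2}+(n\kappa m)^{1/3}\Big).\tag{4.5}$$

### 4.2 Complexity with and without strong convexity

The *multi-stage H-SA algorithm* uses the levels $\Delta_k=0.9^k\Delta_0$. It returns $u_K$ for the first $K$ with $\Delta_K\le\epsilon$. Stage $k$ maps $u_k$ to $u_{k+1}$, using the parameters (4.3) at level $\Delta_k$.

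If $\mu>0$, we start from $u_0=\hat x$ and apply every stage to $\Psi$.

If $\mu=0$, we use decreasing regularization, as in [1]. Put $\beta=4L+(M+\sigma)/R+\epsilon/R^2$ and $\Delta_0=2\beta R^2$, and start from

$$u_0=\arg\min_y\Big\{\langle G(\hat x,\xi),y\rangle+\psi(y)+\frac\beta2\|y-\hat x\|^2\Big\}.$$

Stage $k$ is applied to $\Psi_k:=\Psi+\frac{\mu_k}2\|\cdot-\hat x\|^2$ with $\mu_k=\Delta_k/(20R^2)$. The quadratic is included in $f$, so the constants in (1.2) become $(L+\mu_k,M,\mu_k)$.

**Theorem 7** *Assume (1.2) with $\mu\ge0$, and A1. If $\mathcal M\ge\max\{n\Lambda,\sqrt{n\kappa}\}$, then the multi-stage H-SA algorithm finds an $\epsilon$-solution of (1.1) in*

$$\mathcal O\Big(\mathcal L+(n\Lambda)^{1/4}\mathcal M^{3/4}+(n\kappa)^{1/5}\mathcal M^{3/5}+\mathcal S\Big)$$

*oracle calls. Using the method behind (1.3) in the remaining case, one attains (1.5) for all values of the parameters.*

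*Proof.* We first check the accuracy. For $\mu>0$, relation (4.4) and induction give $\mathbb E\Psi(u_k)-\Psi^*\le\Delta_k$.

For $\mu=0$, we show that $\mathbb E\Psi_k(u_k)-\Psi^*\le\Delta_k$. Put $e=G(\hat x,\xi)-g(\hat x)$ and $r=\|u_0-\hat x\|$. The definition of $u_0$ and (1.2) give

$$\Psi(u_0)-\Psi^*\le\frac\beta2R^2-\frac{3\beta}8r^2+(M+\|e\|)\,r+\langle e,x^*-\hat x\rangle.$$

Since $(M+\|e\|)r\le\beta r^2/4+(M+\|e\|)^2/\beta$, we obtain

$$\mathbb E[\Psi(u_0)+\beta r^2/8]-\Psi^*\le\frac32\beta R^2.$$

As $\mu_0=\beta/10$, the claim holds for $k=0$. For the induction step, note that $\Psi_{k+1}\le\Psi_k$ and $\min\Psi_k\le\Psi^*+\Delta_k/40$. Then (4.4) gives

$$\mathbb E\Psi_{k+1}(u_{k+1})-\Psi^*\le0.85\,\Delta_k+\Delta_k/20=\Delta_{k+1}.$$

In both cases $u_K$ is an $\epsilon$-solution.

We now sum (4.5) over the stages, in each of which $\Delta_k>\epsilon$. If $\mu>0$, the first terms add up to $\mathcal O(\mathcal L)$. If $\mu=0$, the condition number of stage $k$ is $1+20LR^2/\Delta_k$. The first terms then add up to $\mathcal O(\sqrt\kappa+K)$, where $K=\mathcal O(\ln(1+\kappa+\mathcal M+\mathcal S))$ is absorbed by the other terms.

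Every other term of (4.5) is at most $C(\epsilon/\Delta_k)^{1/3}$ times the same expression in $\kappa,\mathcal M,\mathcal S,\Lambda$. The total number of calls is therefore

$$\mathcal O\big(\mathcal L+\mathcal S+\mathcal M_n+(n\Lambda\mathcal M)^{1/2}+(n\kappa\mathcal M)^{1/3}\big).$$

The last two terms equal $\mathcal M(n\Lambda/\mathcal M)^{1/2}$ and $\mathcal M(n\kappa/\mathcal M^2)^{1/3}$, while

$$\mathcal M_n=\mathcal M\big[(n\Lambda/\mathcal M)^{1/4}+(n\kappa/\mathcal M^2)^{1/5}\big].$$

Under the hypothesis both ratios are at most one, so $\mathcal M_n$ dominates these two terms. If the hypothesis fails, then $\mathcal M\le\mathcal M_n$ and (1.5) coincides with (1.3). ■

For fixed problem data and $\sigma>0$, we have $\mathcal M_n/\mathcal S\to0$ as $\epsilon\to0$. The nonsmooth term is thus of lower order, whereas in (1.3) the ratio $\mathcal M/\mathcal S=M^2/\sigma^2$ stays constant.

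## 5 Concluding remarks

We have lowered the order of the nonsmooth term in the complexity of Euclidean SCO, with and without strong convexity, while keeping the optimal noise term. In the proof, the oracle noise costs only $a\sigma^2$ per iteration. The momentum update is a shear for every realization of the noise, so it never decreases the entropy.

Several questions remain. We do not know the best exponent of $\mathcal M$ that is compatible with an $\mathcal O(\mathcal S)$ noise term, nor whether the mixed term $(n\kappa)^{1/5}\mathcal M^{3/5}$ is needed. We have also not obtained analogues of the large-deviation bound of [10], or an extension to general prox-functions [2].
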